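\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Exact Solvability Criteria for a Linear-Quadratic Stackelberg Game with a Deterministic Leader on Finite and Infinite Horizons}
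\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the linear-quadratic (LQ) Stackelberg game of Shi and Wang, in which the leader uses deterministic controls and the follower uses adapted ones. The coefficient matrices are deterministic, and the follower's Riccati equation is assumed to have a strongly regular solution. No sign condition is imposed on the leader's weights. We show that the leader's problem is a purely backward deterministic LQ problem in twice the state dimension. On a finite horizon, an open-loop equilibrium exists for all initial states and nonhomogeneous terms if and only if an effective control weight is uniformly positive and a Riccati equation solved {\it forward} in time does not blow up. The equilibrium and the leader's value are then explicit. The usual backward Riccati equation can blow up in this situation. On the infinite horizon, with constant matrices and a stabilizing solution of the follower's equation, the forward equation is replaced by an algebraic Riccati equation, which must have a stabilizing negative semidefinite solution. If the follower's finite-horizon Riccati solutions converge to the stationary one, we also find the limit of the leader's convexity margin as the horizon grows. When the limit is positive, the leader's optimal control and value for homogeneous data converge exponentially. When it is zero, existence and nonexistence can alternate infinitely often.

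\section{Introduction}

\subsection{Basic Notations}

The horizon is $T\in(0,\infty]$. Let $W=(W^1,\dots,W^d)$ be a Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. The spaces $L^p$ consist of deterministic functions on $(0,T)$, and $\ip{\cdot}{\cdot}_2$, $\|\cdot\|$ are the scalar product and norm of $L^2$. The spaces $L^2_{\mathcal F}$ and $L^2_{\mathcal F}(\Omega;L^1)$ consist of progressively measurable processes with $\E\int_0^T|f|^2dt<\infty$ and $\E(\int_0^T|f|dt)^2<\infty$, respectively.

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $M^\dagger$ for the Moore--Penrose inverse, and $|v|_M^2=\ip{Mv}{v}$. The notation $M\gg0$ means that $M(t)\geqslant\alpha I$ a.e.\ for some $\alpha>0$. Products of two diffusion coefficients are summed over the Brownian index; for instance, $C^\top PD_f=\sum_j(C^j)^\top PD_f^j$. The letter $K$ denotes positive constants that may change from line to line.

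When $T=\infty$, terminal costs are omitted, and the terminal condition of a vector-valued backward equation is replaced by square integrability.

\subsection{Motivation}

\begin{example}[Pension fund insurance problem, \cite{SW}]\label{ex:pension}
A fund receives a contribution $u_l$, scheduled in advance by an employer, and a contribution $u_f$ from an investor who watches the market. It evolves by
\begin{equation}\label{fund}
dF=(\mu F+u_f+u_l-DB)dt+(\overline\sigma F+u_f)dW,\qquad F(0)=f_0.
\end{equation}
With a discount rate $\beta>0$ and constant targets $ES$, $NC_i$, $G$, player $i\in\{f,l\}$ minimizes
\[
\E\Big[\int_0^Te^{-\beta t}\big[(F-ES)^2+(u_i-NC_i)^2\big]dt+e^{-\beta T}(F(T)-G)^2\Big].
\]
Such plans run for a long time and may have no closing date. One therefore wants to know for which horizons, including $T=\infty$, an equilibrium exists and what it costs the employer.
\end{example}

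The usual sign conditions of LQ control,
\begin{equation}\label{standard}
G_i\geqslant0,\qquad R_i\gg0,\qquad Q_i-S_i^\top R_i^{-1}S_i\geqslant0,\qquad i=f,l,
\end{equation}
written in the notation of \eqref{cost} below, do not settle existence for games of this kind.

\begin{example}\label{ex:standard}
Let $T=1$, $\dot x_1=u_f+u_l$, $\dot x_2=u_f$, $x(0)=0$, and
\[
J_f=\E\Big[\int_0^1u_f^2\,dt+x_1(1)^2\Big],\qquad J_l=\E\int_0^1\big[(u_l+4x_2)^2+2u_l\big]dt.
\]
Then \eqref{standard} holds. The follower's response is the constant $u_f=-\frac12\int_0^1u_l\,dt$. For $u_l(t)=-kt$ we get $x_2(t)=kt/4$ and $J_l=-k$. Hence there is no equilibrium.
\end{example}

\subsection{Problem Formulation}

The state $x\in\R^n$ satisfies
\begin{equation}\label{state}
dx=(Ax+B_fu_f+B_lu_l+b)dt+(Cx+D_fu_f+D_lu_l+\sigma)dW,\qquad x(0)=x_0,
\end{equation}
and the cost of player $i\in\{f,l\}$ is
\begin{equation}\label{cost}
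\begin{aligned}
J_i=\E\Big[\int_0^T\big(&\ip{Q_ix}{x}+2\ip{S_ix}{u_i}+\ip{R_iu_i}{u_i}+2\ip{q_i}{x}+2\ip{\rho_i}{u_i}\big)dt\\
&+\ip{G_ix(T)}{x(T)}+2\ip{g_i}{x(T)}\Big].
\end{aligned}
\end{equation}
The leader chooses $u_l\in L^2$ with values in $\R^{k_l}$. The follower then chooses $u_f\in L^2_{\mathcal F}$ with values in $\R^{k_f}$, subject to $x\in L^2_{\mathcal F}$. This constraint is automatic if $T<\infty$.

\medskip
\noindent{\bf (H1)}\quad All matrices are deterministic, and $Q_i,R_i,G_i$ are symmetric. Moreover $\sigma,\rho_f\in L^2_{\mathcal F}$, $q_f,q_l,\rho_l\in L^2$ and $g_f,g_l\in\R^n$. If $T<\infty$, then
\[
A,Q_i\in L^1,\qquad B_i,C,S_i\in L^2,\qquad D_i,R_i\in L^\infty,\qquad b\in L^2_{\mathcal F}(\Omega;L^1).
\]
If $T=\infty$, the matrices are constant and $b\in L^2_{\mathcal F}$.
\medskip

For $T<\infty$ these are assumptions (A1), (A2) of \cite{SW}, except that $D_i$ is taken bounded so that $D_iu_i$ is square integrable.

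Let $u_f^*[u_l]$ be the follower's optimal response, and let $\widehat J_l(u_l)$ be the resulting cost of the leader. {\bf Problem (P)} is to find a minimizer $u_l^*$ of $\widehat J_l$. The pair $(u_f^*[u_l^*],u_l^*)$ is an {\it open-loop Stackelberg equilibrium}, and $V_T(x_0)=\inf\widehat J_l$ is the leader's {\it value}.

We call $(x_0,b,\sigma,q_i,\rho_i,g_i)$ the {\it data}. They are {\it homogeneous} if all but $x_0$ vanish. Problem (P) is {\it well posed} if it has an equilibrium for all data.

\subsection{Brief Historical Retrospect and Contributions of This Paper}

Simaan and Cruz \cite{SC} treated deterministic LQ Stackelberg games in Hilbert space, and Freiling, Jank and Lee \cite{FJL} gave existence conditions in terms of Riccati equations. For adapted controls, Yong \cite{Yong} decoupled the leader's optimality system by a backward Riccati equation of doubled dimension; see also \cite{BCS,FHH}. The solvability of that equation is usually a hypothesis, and L\"u, Ma and Wang \cite{LMW} report that it is known only in very special cases. In the zero-sum case, Sun, Wang and Wen \cite{SWW} reduced the leader's problem to a backward stochastic LQ problem. For discrete-time policy problems with forward-looking constraints, Benigno and Woodford \cite{BW} derived second-order conditions on an infinite horizon.

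Hu and Tang \cite{HT} studied LQ control with one deterministic and one random controller, and Shi and Wang \cite{SW} introduced Problem (P). Their main result, Theorem 2.4 of the revised version, represents the equilibrium for $T<\infty$ through a two-point boundary value problem. It assumes \eqref{standard}, two further conditions (A3), (A4), and a monotonicity condition (A5) or (A5)$'$. The first version assumes a determinant condition in place of monotonicity. The leader's value and the infinite horizon are left open.

The monotonicity condition cannot hold together with \eqref{standard} (Remark \ref{rem:A5}). It cannot simply be deleted either, because Example \ref{ex:standard} satisfies all the other hypotheses. We replace it by exact criteria. Under (H1) and the follower's Riccati assumption (H2) below, our results are as follows.

\begin{itemize}
\item The leader's problem is a backward deterministic LQ problem in $\R^{2n}$ (Theorem \ref{th:red}). No zero-sum structure is needed.
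\item For $T<\infty$, well-posedness is characterized by a forward Riccati equation, which also yields the equilibrium and the leader's value (Theorem \ref{th:fin}). The backward equation of Yong's type does not characterize it, and the well-posed horizons need not form an interval (Example \ref{ex:hor}).
\item For $T=\infty$ and constant matrices, well-posedness is characterized by an algebraic Riccati equation with a sign condition, and the feedback gain is constant (Theorem \ref{th:inf}).
\item For constant matrices and convergent Riccati solutions of the follower, two half-line problems determine the limit of the leader's convexity margin. A nonzero limit decides well-posedness for all large $T$. A positive limit gives exponential convergence for homogeneous data (Theorem \ref{th:long}).
\end{itemize}

After the reduction we use several classical tools. These are the Riccati test for uniform convexity and the $\varepsilon$-perturbation method, both as in Sun, Li and Yong \cite{SLY}; sign-definite Riccati solutions as in Willems \cite{Wil}; Datko's stability argument \cite{Dat}; and IMS localization \cite{CFKS}. The two half-line problems play the role of the two limit operators in finite section theory \cite{BS}. For long-horizon results with one controller, see \cite{SWY}.

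Section 2 contains the theorems and their proofs. Section 3 returns to Example \ref{ex:pension}, and Section 4 concludes.

\section{Main Result}

\subsection{Problem of the Follower}

A constant pair $[\wt A,\wt C]$ is {\it stable} if every solution of $dx=\wt Ax\,dt+\wt Cx\,dW$ with $x(0)\in\R^n$ is square integrable on $\Omega\times[0,\infty)$. Put
\[
\cL P=P\wt A+\wt A^\top P+\wt C^\top P\wt C.
\]
Stability is equivalent to $\cL P<0$ for some $P>0$ \cite[Lemma 2.2]{SY18}. It implies that $\wt A$ is Hurwitz and that $\cL$ is Hurwitz on $\mathbb S^n$, since $\E x(t)=e^{t\wt A}x(0)$ and $\E\ip{Px(t)}{x(t)}=\ip{(e^{t\cL}P)x(0)}{x(0)}$.

We use the following standard facts. Let $T<\infty$, $\wt A\in L^1$ and $\wt C\in L^2$, or let $T=\infty$ and $[\wt A,\wt C]$ be stable. Let $a_1$ lie in the same space as $b$, and let $a_2\in L^2_{\mathcal F}$. Then the equations
\[
dx=(\wt Ax+a_1)dt+(\wt Cx+a_2)dW,\qquad -dy=(\wt A^\top y+\wt C^\top z+a_1)dt-z\,dW,
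\]
with given $x(0)$ and square integrable $y(T)$, have unique solutions in $L^2_{\mathcal F}$. For $T<\infty$ also $\E\sup_t(|x|^2+|y|^2)<\infty$. See \cite[Proposition 2.1]{SY14} and \cite[Lemmas 2.3, 2.5]{SY18}; these are written for $d=1$, and the proofs are the same for any $d$. When It\^o's formula is used below with $T=\infty$, the boundary term at time $\tau$ is integrable in $\tau$, so it vanishes along a sequence $\tau\to\infty$.

For a symmetric $P_f$, set
\[
\begin{gathered}
\wt R_f=R_f+D_f^\top P_fD_f,\qquad \Theta=-\wt R_f^{-1}(B_f^\top P_f+D_f^\top P_fC+S_f),\\
\wt A=A+B_f\Theta,\qquad \wt C=C+D_f\Theta .
\end{gathered}
\]

\noindent{\bf (H2)}\quad The equation
\begin{equation}\label{Pf}
\dot P_f+P_fA+A^\top P_f+C^\top P_fC+Q_f-\Theta^\top\wt R_f\Theta=0
\end{equation}
has a strongly regular solution, that is, one with $\wt R_f\gg0$. If $T<\infty$, it satisfies $P_f(T)=G_f$. If $T=\infty$, it is constant and $[\wt A,\wt C]$ is stable.

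\begin{Remark}
For $T<\infty$, (H2) is equivalent to uniform convexity of the follower's cost, and it follows from the follower's part of \eqref{standard}; see \cite{SLY}. Lemma \ref{lem:H3} gives a sufficient condition for $T=\infty$.
\end{Remark}

As in \cite{SW}, define
\[
\begin{gathered}
\wt B=-B_f\wt R_f^{-1}B_f^\top,\qquad \wt D=-D_f\wt R_f^{-1}B_f^\top,\qquad \Gamma=P_fB_l+\wt C^\top P_fD_l,\\
\wt B_l=B_l-B_f\wt R_f^{-1}(D_f^\top P_fD_l),\qquad \wt D_l=D_l-D_f\wt R_f^{-1}(D_f^\top P_fD_l).
\end{gathered}
\]
Let $\varphi$ and $(\eta,\zeta)$ solve
\begin{align}
-\dot\varphi&=\wt A^\top\varphi+\Gamma u_l,\qquad\varphi(T)=0,\label{varphi}\\
-d\eta&=\big[\wt A^\top\eta+\wt C^\top(\zeta+P_f\sigma)+P_fb+\Theta^\top\rho_f+q_f\big]dt-\zeta\,dW,\qquad\eta(T)=g_f,\notag
\end{align}
and put $\bar v=-\wt R_f^{-1}[B_f^\top\eta+D_f^\top(\zeta+P_f\sigma)+\rho_f]$. The second equation carries the random data and does not involve $u_l$. The next result is standard \cite{SLY,SY18}.

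\begin{proposition}\label{prop:f}
Under {\rm(H1), (H2)}, the follower's unique optimal response to $u_l$ is
\begin{equation}\label{uf}
u_f^*=\Theta x-\wt R_f^{-1}(B_f^\top\varphi+D_f^\top P_fD_lu_l)+\bar v.
\end{equation}
The corresponding state is $x=\hat x+\bar x$, where $\hat x(0)=x_0$, $\bar x(0)=0$ and
\begin{equation}\label{split}
\begin{aligned}
d\hat x&=(\wt A\hat x+\wt B\varphi+\wt B_lu_l)dt+(\wt C\hat x+\wt D\varphi+\wt D_lu_l)dW,\\
d\bar x&=(\wt A\bar x+B_f\bar v+b)dt+(\wt C\bar x+D_f\bar v+\sigma)dW.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
For any admissible $u_f$, apply It\^o's formula to $\ip{P_fx}{x}+2\ip{\varphi+\eta}{x}$. Up to a term independent of $u_f$, the cost $J_f$ equals
\[
\E\int_0^T\big|u_f-\Theta x+\wt R_f^{-1}(B_f^\top\varphi+D_f^\top P_fD_lu_l)-\bar v\big|^2_{\wt R_f}dt.
\]
This vanishes exactly for \eqref{uf}. Substitution in \eqref{state} gives \eqref{split}, which also shows that \eqref{uf} is admissible.
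\end{proof}

\subsection{Problem of the Leader}

From now on we write $u$ for $u_l$. Let $\cP$ solve the Lyapunov equation
\[
\dot\cP+\cL\cP+Q_l=0,\qquad \cP(T)=G_l,
\]
which also appears in \cite{SW}. If $T=\infty$, let $\cP$ be its unique constant solution. Define
\[
L=\cP\wt B+\wt C^\top\cP\wt D,\qquad S_1=S_l+\wt B_l^\top\cP+\wt D_l^\top\cP\wt C,\qquad \cR=R_l+\wt D_l^\top\cP\wt D_l,
\]
\[
\cA=\begin{pmatrix}\wt A&0\\L^\top&\wt A\end{pmatrix},\quad
\cB=\begin{pmatrix}\wt B_l\\\wt D^\top\cP\wt D_l\end{pmatrix},\quad
\cS=\begin{pmatrix}S_1&\Gamma^\top\end{pmatrix},\quad
\cN=\begin{pmatrix}0&\wt B\\\wt B&\wt D^\top\cP\wt D\end{pmatrix}.
\]
The matrices $\cN$ and $\cR$ are symmetric. If $T<\infty$, then $\cA,\cN\in L^1$, $\cB,\cS\in L^2$ and $\cR\in L^\infty$. If $T=\infty$, all are constant and $\cA$ is Hurwitz.

To collect the data, let $(\bar y,\bar z)$ and $\bar p$ solve
\[
\begin{aligned}
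-d\bar y&=(\wt A^\top\bar y+\wt C^\top\bar z+Q_l\bar x+q_l)dt-\bar z\,dW,&\bar y(T)&=G_l\bar x(T)+g_l,\\
\dot{\bar p}&=\wt A\bar p+\wt B\,\E\bar y+\wt D^\top\E\bar z,&\bar p(0)&=0.
\end{aligned}
\]
Set $X_0=(x_0,0)\in\R^{2n}$ and
\[
\begin{aligned}
r&=\rho_l+S_l\E\bar x+\wt B_l^\top\E\bar y+\wt D_l^\top\E\bar z+\Gamma^\top\bar p\in L^2,\\
c(x_0)&=\ip{\cP(0)x_0+2\bar y(0)}{x_0}+\E\Big[\int_0^T\ip{Q_l\bar x+2q_l}{\bar x}dt+\ip{G_l\bar x(T)+2g_l}{\bar x(T)}\Big].
\end{aligned}
\]
None of these depends on $u$. For homogeneous data, $\bar x=0$, $r=0$ and $c(x_0)=\ip{\cP(0)x_0}{x_0}$.

The following theorem removes the forward state from the leader's problem.

\begin{theorem}\label{th:red}
Let {\rm(H1), (H2)} hold. For $u\in L^2$, let $Y$ solve
\begin{equation}\label{Y}
-\dot Y=\cA^\top Y+\cS^\top u
\end{equation}
with $Y(T)=0$, and put
\[
\ell(Y,u)=\ip{\cR u}{u}+2\ip{\cB u}{Y}+\ip{\cN Y}{Y},\qquad \cQ(u)=\int_0^T\ell(Y,u)dt.
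\]
Then
\begin{equation}\label{red}
\widehat J_l(u)=c(x_0)+\cQ(u)+2\ip{X_0}{Y(0)}+2\ip{r}{u}_2 .
\end{equation}
\end{theorem}

\begin{proof}
Insert $x=\hat x+\bar x$ in $J_l$. The terms free of $(\hat x,u)$ form the expectation in $c(x_0)$. The terms linear in $(\hat x,u)$ are twice
\[
\E\Big[\int_0^T\big(\ip{Q_l\bar x+q_l}{\hat x}+\ip{S_l\bar x+\rho_l}{u}\big)dt+\ip{G_l\bar x(T)+g_l}{\hat x(T)}\Big].
\]
By It\^o's formula for $\ip{\bar y}{\hat x}-\ip{\bar p}{\varphi}$, this expression equals $\ip{\bar y(0)}{x_0}+\ip{r}{u}_2$.

For the quadratic terms, apply It\^o's formula to $\ip{\cP\hat x}{\hat x}$ and put $m=\E\hat x$. Since $u$ and $\varphi$ are deterministic, these terms equal
\begin{equation}\label{quad}
\ip{\cP(0)x_0}{x_0}+\int_0^T\Big[2\ip{m}{L\varphi+S_1^\top u}+\ip{\wt D^\top\cP\wt D\varphi}{\varphi}+2\ip{\wt D^\top\cP\wt D_lu}{\varphi}+\ip{\cR u}{u}\Big]dt.
\end{equation}
The second block of \eqref{Y} is \eqref{varphi}. Hence $Y=(\phi,\varphi)$, where
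\[
-\dot\phi=\wt A^\top\phi+L\varphi+S_1^\top u,\qquad \phi(T)=0.
\]
Since $\dot m=\wt Am+\wt B\varphi+\wt B_lu$, differentiating $\ip{m}{\phi}$ gives
\[
\int_0^T\ip{m}{L\varphi+S_1^\top u}dt=\ip{x_0}{\phi(0)}+\int_0^T\ip{\wt B\varphi+\wt B_lu}{\phi}dt.
\]
The integral in \eqref{quad} is therefore $\cQ(u)+2\ip{X_0}{Y(0)}$.
\end{proof}

Write $\cQ(u)=\ip{\cH u}{u}_2$, with $\cH$ bounded and self-adjoint on $L^2$, and write $\cE u=Y(0)$. The leader's {\it convexity margin} is
\[
\lambda_T=\inf_{\|u\|=1}\cQ(u).
\]

\begin{lemma}\label{lem:H}
Let {\rm(H1), (H2)} hold.

{\rm(a)} Problem {\rm(P)} is well posed if and only if $\lambda_T>0$, and the equilibrium is then unique. If $\lambda_T<0$, then $V_T=-\infty$ for all data.

{\rm(b)} $\cR\geqslant\lambda_TI$ a.e.

{\rm(c)} For $\xi\in\R^{2n}$ and $u,r\in L^2$, the equation $\cH u+\cE^*\xi+r=0$ is equivalent to
\begin{equation}\label{OS}
\left\{
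\begin{aligned}
\dot X&=\cA X+\cN Y+\cB u,\qquad X(0)=\xi,\\
-\dot Y&=\cA^\top Y+\cS^\top u,\qquad Y(T)=0,\\
0&=\cR u+\cB^\top Y+\cS X+r.
\end{aligned}
\right.
\end{equation}
If $\xi=X_0$, the first block of $X$ is $\E x-\E\bar x$.
\end{lemma}

\begin{proof}
(a) By \eqref{red}, $u$ is a minimizer if and only if $\cH\geqslant0$ and $\cH u+\cE^*X_0+r=0$. If all data but $\rho_l$ vanish, then $r=\rho_l$. So well-posedness makes $\cH$ nonnegative and surjective. A surjective self-adjoint operator is injective, hence boundedly invertible, and thus $\lambda_T>0$. The other assertions are immediate from \eqref{red}.

(b) Take $u_k(t)=\sqrt2\sin(kt)\mathbf 1_E(t)w$, with $E$ bounded and measurable and $w\in\R^{k_l}$. The corresponding $Y_k$ tend to zero pointwise by the Riemann--Lebesgue lemma. By dominated convergence, $\cQ(u_k)\to\int_E\ip{\cR w}{w}dt$, while $\|u_k\|^2\to|E||w|^2$. Since $E$ and $w$ are arbitrary, (b) follows.

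(c) Define $X,Y$ by the first two equations of \eqref{OS}, and let $Y'$ correspond to another control $u'$. Differentiating $\ip{X}{Y'}$ yields
\[
\ip{\xi}{Y'(0)}+\int_0^T\ip{\cN Y+\cB u}{Y'}dt=\ip{\cS X}{u'}_2.
\]
Hence $\cH u+\cE^*\xi=\cR u+\cB^\top Y+\cS X$. For $\xi=X_0$, the first block of $X$ solves the same initial value problem as $\E\hat x$.
\end{proof}

\subsection{Problem of the Leader: Finite Horizon}

Since \eqref{Y} runs backward, its Riccati equation runs forward:
\begin{equation}\label{Sigma}
\dot\Sigma=\cA\Sigma+\Sigma\cA^\top+\cN-\cK^\top\cR^{-1}\cK,\qquad \cK:=\cB^\top+\cS\Sigma .
\end{equation}
Solutions are symmetric and locally absolutely continuous. Put $\cA^\Sigma=\cA-\cK^\top\cR^{-1}\cS$.

\begin{theorem}\label{th:fin}
Let $T<\infty$ and let {\rm(H1), (H2)} hold. The following are equivalent.

{\rm(i)} Problem {\rm(P)} is well posed.

{\rm(ii)} $\cR\gg0$, and \eqref{Sigma} with $\Sigma(0)=0$ has a solution on $[0,T]$.

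\noindent In this case, solve successively
\begin{equation}\label{sweep}
\begin{aligned}
\dot\psi&=\cA^\Sigma\psi-\cK^\top\cR^{-1}r,&\psi(0)&=X_0,\\
-\dot Y&=(\cA^\Sigma)^\top Y-\cS^\top\cR^{-1}(\cS\psi+r),\quad&Y(T)&=0.
\end{aligned}
\end{equation}
Then $X=\Sigma Y+\psi$ has the form $(\E x^*-\E\bar x,p)$, where $x^*$ is the equilibrium state. The unique equilibrium is given by \eqref{uf} and
\begin{equation}\label{ul}
u_l^*=-\cR^{-1}\big[S_1(\E x^*-\E\bar x)+\Gamma^\top p+\cB^\top Y+r\big].
\end{equation}
The leader's value is
\begin{equation}\label{value}
V_T(x_0)=c(x_0)-\int_0^T|\cS\psi+r|^2_{\cR^{-1}}dt.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\cR\gg0$, and that $\Sigma$ and $Y$ solve \eqref{Sigma} and \eqref{Y} on an interval $[s_0,s]$. Put $v=u+\cR^{-1}\cK Y$. Then
\begin{equation}\label{Yv}
-\dot Y=(\cA^\Sigma)^\top Y+\cS^\top v .
\end{equation}
So, for fixed $Y(s)$, the map $u\mapsto v$ is a bijection of $L^2(s_0,s)$. Moreover,
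\[
\frac{d}{dt}\ip{\Sigma Y}{Y}=\ip{\cN Y}{Y}-|\cK Y|^2_{\cR^{-1}}-2\ip{\cS\Sigma Y}{u}=\ell(Y,u)-|v|_\cR^2,
\]
and therefore
\begin{equation}\label{square}
\ip{\Sigma Y}{Y}(s_0)+\int_{s_0}^s\ell(Y,u)dt=\ip{\Sigma Y}{Y}(s)+\int_{s_0}^s|v|_\cR^2dt.
\end{equation}

(i)$\Rightarrow$(ii). By Lemma \ref{lem:H}, $\lambda_T>0$ and $\cR\gg0$. For $s\in[0,T]$ and $y\in\R^{2n}$, let $\mathcal V(s,y)$ be the infimum of $\int_0^s\ell(Y,u)dt$ over $u\in L^2(0,s)$, where $Y$ solves \eqref{Y} with $Y(s)=y$.

If $y=0$, extend $u$ and $Y$ by zero to $(s,T]$. The extension still solves \eqref{Y}, so the integral equals $\cQ(u)\geqslant\lambda_T\|u\|^2$. For general $y$, linearity and the bound $\sup|Y|\leqslant K(|y|+\|u\|)$ then give
\begin{equation}\label{lower}
\int_0^s\ell(Y,u)dt\geqslant\lambda_T\|u\|^2-K|y|\,\|u\|-K|y|^2,
\end{equation}
with $K$ independent of $s$. The choice $u=0$ costs at most $K|y|^2$. Thus $|\mathcal V(s,y)|\leqslant K|y|^2$.

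Equation \eqref{Sigma} has integrable coefficients, so it has a unique maximal solution with $\Sigma(0)=0$. Wherever this solution exists, \eqref{square} with $s_0=0$ shows that $\mathcal V(s,y)=\ip{\Sigma(s)y}{y}$. Hence $\Sigma$ stays bounded and extends to $[0,T]$.

(ii)$\Rightarrow$(i). With $Y(T)=0$, \eqref{square} gives $\cQ(u)=\int_0^T|v|_\cR^2dt$, and \eqref{Yv} gives $\|u\|\leqslant K\|v\|$. So $\lambda_T>0$.

It remains to prove the formulas. By \eqref{Yv} and the equation for $\psi$,
\[
\frac{d}{dt}\ip{\psi}{Y}=-\ip{r}{v-u}-\ip{\cS\psi}{v}.
\]
Hence $\ip{X_0}{Y(0)}+\ip{r}{u}_2=\ip{\cS\psi+r}{v}_2$, and \eqref{red} becomes
\[
\widehat J_l(u)=c(x_0)+\int_0^T\Big(\big|v+\cR^{-1}(\cS\psi+r)\big|_\cR^2-|\cS\psi+r|^2_{\cR^{-1}}\Big)dt.
\]
The minimum is attained exactly at $v=-\cR^{-1}(\cS\psi+r)$. This gives \eqref{value} and the second equation of \eqref{sweep}. With $X=\Sigma Y+\psi$, it also gives
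\[
u_l^*=-\cR^{-1}(\cK Y+\cS\psi+r)=-\cR^{-1}(\cS X+\cB^\top Y+r).
\]
Differentiation yields $\dot X=\cA X+\cN Y+(\cK^\top-\Sigma\cS^\top)u_l^*$, and $\cK^\top-\Sigma\cS^\top=\cB$. Thus $(X,Y,u_l^*)$ solves \eqref{OS} with $\xi=X_0$, and Lemma \ref{lem:H}(c) identifies the first block of $X$.
\end{proof}

\begin{Remark}\label{rem:A5}
The hypotheses of \cite[Theorem 2.4]{SW} beyond integrability concern only the matrices. By Theorem \ref{th:fin}, under (H2) every such sufficient condition for existence implies (ii).

Conditions (A5) and (A5)$'$ of \cite{SW} require a certain symmetric matrix $\mathbf B$ to be negative definite and positive definite, respectively. Its diagonal blocks are
\[
-\wt B_l\cR^{-1}\wt B_l^\top\qquad\text{and}\qquad \overline D=\wt D^\top\cP\wt D-(\wt D^\top\cP\wt D_l)\cR^{-1}(\wt D_l^\top\cP\wt D).
\]
Under \eqref{standard} we have $\cP\geqslant0$ and $\cR\gg0$. So the first block is negative semidefinite, while
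\[
\ip{\overline Dw}{w}=\min_u\big(|u|^2_{R_l}+|\wt Dw+\wt D_lu|_\cP^2\big)\geqslant0.
\]
Hence $\mathbf B$ is never definite under \eqref{standard}.
\end{Remark}

We now compare \eqref{Sigma} with the counterpart of Yong's backward equation,
\begin{equation}\label{Pi}
\dot\Pi+\Pi\cA+\cA^\top\Pi+\Pi\cN\Pi-(\Pi\cB+\cS^\top)\cR^{-1}(\cB^\top\Pi+\cS)=0.
\end{equation}
For a symmetric solution $\Pi$, put $\cA^\Pi=\cA+\cN\Pi-\cB\cR^{-1}(\cB^\top\Pi+\cS)$. The substitution $Y=\Pi X+h$ turns the three equations of \eqref{OS} into the equivalent system
\begin{equation}\label{dec}
\left\{
\begin{aligned}
-\dot h&=(\cA^\Pi)^\top h-(\Pi\cB+\cS^\top)\cR^{-1}r,\\
\dot X&=\cA^\Pi X+(\cN-\cB\cR^{-1}\cB^\top)h-\cB\cR^{-1}r,\\
u&=-\cR^{-1}\big[(\cB^\top\Pi+\cS)X+\cB^\top h+r\big].
\end{aligned}
\right.
\end{equation}
Let $\cH^{[t]}$ denote the operator $\cH$ of the game played on $[t,T]$.

\begin{proposition}\label{prop:Pi}
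Let $T<\infty$, let {\rm(H1), (H2)} hold, and let $\cR\gg0$. Then \eqref{Pi} with $\Pi(T)=0$ is solvable on $[0,T]$ if and only if $\cH^{[t]}$ is injective for every $t\in[0,T)$. If in addition $\lambda_T>0$, then $u_l^*$ is given by \eqref{dec} with $h(T)=0$ and $X(0)=X_0$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:H}(c), $u\in\ker\cH^{[t]}$ means that \eqref{OS} holds on $[t,T]$ with $r=0$ and $X(t)=0$. If $\Pi$ exists, \eqref{dec} then gives $h=0$, $X=0$ and $u=0$.

Conversely, suppose that every $\cH^{[t]}$ is injective. Eliminate $u$ from \eqref{OS} with $r=0$. Let $(U_1,U_2)$ be the matrix solution of the resulting system for $(X,Y)$, with $U_1(T)=I$ and $U_2(T)=0$. If $U_1(t)z=0$, the control associated with $(U_1z,U_2z)$ lies in $\ker\cH^{[t]}$ and so vanishes. Then $U_2z=0$ and $U_1z=0$ on $[t,T]$, whence $z=0$. Thus $U_1$ is invertible throughout, and $\Pi=U_2U_1^{-1}$ solves \eqref{Pi}. It is symmetric because $\Pi^\top$ solves the same terminal value problem. The last assertion follows from the equivalence of \eqref{OS} and \eqref{dec}.
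\end{proof}

\subsection{Problem of the Leader: Infinite Horizon}

The stationary form of \eqref{Pi} is the algebraic Riccati equation
\begin{equation}\label{ARE}
\Pi\cA+\cA^\top\Pi+\Pi\cN\Pi-(\Pi\cB+\cS^\top)\cR^{-1}(\cB^\top\Pi+\cS)=0.
\end{equation}
A solution $\Pi\in\mathbb S^{2n}$ is {\it stabilizing} if $\cA^\Pi$ is Hurwitz.

\begin{theorem}\label{th:inf}
Let $T=\infty$ and let {\rm(H1), (H2)} hold. The following are equivalent.

{\rm(i)} Problem {\rm(P)} is well posed.

{\rm(ii)} $\cR>0$, and \eqref{ARE} has a stabilizing solution $\Pi\leqslant0$.

\noindent In this case $\Pi$ is unique. The unique equilibrium is given by \eqref{uf} and \eqref{dec}, with $h\in L^2$ and $X(0)=X_0$, and
\[
V_\infty(x_0)=c(x_0)+\ip{\Pi X_0+h(0)}{X_0}+\ip{r}{u_l^*}_2.
\]
For homogeneous data, with $\Pi_{11}$ the upper left $n\times n$ block of $\Pi$,
\begin{equation}\label{hom}
\begin{gathered}
u_l^*=-\cR^{-1}(\cB^\top\Pi+\cS)\begin{pmatrix}\E x^*\\p\end{pmatrix},\qquad
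\begin{pmatrix}\E x^*(t)\\p(t)\end{pmatrix}=e^{t\cA^\Pi}X_0,\\
V_\infty(x_0)=\ip{(\cP+\Pi_{11})x_0}{x_0}.
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By Lemma \ref{lem:H}, $\cR>0$ and $\cH$ has a bounded positive inverse. For $r=0$ and each $\xi$, system \eqref{OS} has exactly one square integrable solution. It has $u=-\cH^{-1}\cE^*\xi$, so $Y(0)=\Pi\xi$ with
\begin{equation}\label{PiH}
\Pi:=-\cE\cH^{-1}\cE^*\leqslant0.
\end{equation}
The shift of this solution by time $t$ is the solution with initial value $X(t)$. Hence $Y(t)=\Pi X(t)$ for all $t$, and so $\dot X=\cA^\Pi X$. Since $X\in L^2$ for every $\xi$, the matrix $\cA^\Pi$ is Hurwitz. The equation for $Y$ now gives
\[
-\Pi\cA^\Pi=\cA^\top\Pi-\cS^\top\cR^{-1}(\cB^\top\Pi+\cS),
\]
which is \eqref{ARE}.

(ii)$\Rightarrow$(i). Since $\cA^\Pi$ is Hurwitz, \eqref{dec} has a square integrable solution for every $r\in L^2$ and every $X(0)$. Taking $X(0)=0$ shows that $\cH$ is surjective. It remains to show that $\cH\geqslant0$.

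Let $\Pi z=0$. Multiplying \eqref{ARE} by $z^\top$ on the left and by $z$ on the right gives $\cS z=0$. Multiplying it by $z$ on the right only then gives $\Pi\cA z=0$. So $\ker\Pi$ is $\cA$-invariant and contained in $\ker\cS$. For every $u\in L^2$, the vector
\[
Y(t)=\int_t^\infty e^{(s-t)\cA^\top}\cS^\top u(s)ds
\]
is therefore orthogonal to $\ker\Pi$. Thus $Y=\Pi Z$ with $Z=\Pi^\dagger Y$. Put $w=\cB^\top Y+\cS Z$. By \eqref{ARE},
\[
\begin{aligned}
\frac d{dt}\ip{\Pi^\dagger Y}{Y}&=-2\ip{\cA Z}{\Pi Z}-2\ip{\cS Z}{u}\\
&=\ip{\cN Y}{Y}-|w|^2_{\cR^{-1}}-2\ip{\cS Z}{u}=\ell(Y,u)-|u+\cR^{-1}w|^2_\cR .
\end{aligned}
\]
As $Y,\dot Y\in L^2$, we have $Y(t)\to0$. Integrating and using $\Pi^\dagger\leqslant0$, we obtain
\[
\cQ(u)=-\ip{\Pi^\dagger Y(0)}{Y(0)}+\int_0^\infty|u+\cR^{-1}w|_\cR^2dt\geqslant0.
\]
So $\cH$ is nonnegative and surjective, and (i) holds.

Finally, \eqref{dec} with $r=0$ and $h=0$ shows that every stabilizing solution satisfies \eqref{PiH}. This proves uniqueness. The formulas follow from Lemma \ref{lem:H}(c) and $\min\widehat J_l=c(x_0)+\ip{\cE^*X_0+r}{u_l^*}_2$.
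\end{proof}

The next corollary covers positive weights. It also covers a single choice of data, without assuming that $\cR$ is invertible.

\begin{corollary}\label{cor}
Let {\rm(H1), (H2)} hold, with $T\leqslant\infty$.

{\rm(a)} Suppose that, for some $\alpha>0$,
\begin{equation}\label{pos}
G_l\geqslant0,\qquad\begin{pmatrix}Q_l&S_l^\top\\S_l&R_l-\alpha I\end{pmatrix}\geqslant0 .
\end{equation}
Then $\lambda_T\geqslant\alpha$, so the conclusions of Theorem \ref{th:fin} or \ref{th:inf} hold. If $T<\infty$, those of Proposition \ref{prop:Pi} hold as well.

{\rm(b)} Fix the data, and let {\rm(P)}$_\varepsilon$ be the game with $R_l+\varepsilon I$ in place of $R_l$. Problem {\rm(P)} has an equilibrium if and only if {\rm(P)}$_\varepsilon$ satisfies condition {\rm(ii)} of Theorem \ref{th:fin} or \ref{th:inf} for every $\varepsilon>0$, and its optimal controls $u^\varepsilon$ of the leader are bounded in $L^2$. In that case $u^\varepsilon$ converges in $L^2$, as $\varepsilon\downarrow0$, to an optimal control of the leader.
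\end{corollary}

\begin{proof}
(a) By \eqref{red}, $\cQ(u)$ is the leader's cost for zero data, which is at least $\alpha\|u\|^2$. The same holds for the game on any $[t,T]$.

(b) The perturbation replaces $\cH$ by $\cH+\varepsilon$ and leaves $f=\cE^*X_0+r$ unchanged. So (ii) holds for every $\varepsilon>0$ exactly when $\cH\geqslant0$, and then $u^\varepsilon=-(\cH+\varepsilon)^{-1}f$. If these controls are bounded, any weak limit point as $\varepsilon\downarrow0$ solves $\cH u=-f$. Conversely, if $\cH u=-f$, then $u^\varepsilon=(\cH+\varepsilon)^{-1}\cH u$. By the spectral theorem, this is bounded by $\|u\|$ and converges to the projection of $u$ onto $(\ker\cH)^\perp$, which is also optimal.
\end{proof}

\subsection{Problem of the Leader: Long Horizons}

We now vary $T$ and indicate the horizon by a subscript.

\medskip
\noindent{\bf (H3)}\quad The matrices are constant and independent of $T$. Assumption (H2) holds for every $T\leqslant\infty$, and $P_{f,T}(0)\to P_{f,\infty}$ as $T\to\infty$.
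\medskip

This assumption does not restrict the leader's weights. The following sufficient condition is proved as in \cite[Theorem 3.2]{SY18}.

\begin{lemma}\label{lem:H3}
For constant matrices, {\rm(H3)} holds if $G_f\geqslant0$, $\left(\begin{smallmatrix}Q_f&S_f^\top\\S_f&R_f\end{smallmatrix}\right)>0$, and $[A+B_f\Theta_0,C+D_f\Theta_0]$ is stable for some $\Theta_0$.
\end{lemma}

\begin{proof}
For $T<\infty$, (H2) holds, and $\ip{P_{f,T}(0)x_0}{x_0}$ is the follower's value for $u_l=0$ and homogeneous data. Let first $G_f=0$. Then $P_{f,T}(0)$ is positive definite, nondecreasing in $T$, and bounded by the cost of the feedback $\Theta_0$. Its limit $P_{f,\infty}>0$ is a rest point of \eqref{Pf}. With $\Theta$ and $\cL$ computed from $P_{f,\infty}$, this means
\[
\cL P_{f,\infty}=-(Q_f+S_f^\top\Theta+\Theta^\top S_f+\Theta^\top R_f\Theta)<0.
\]
So $[\wt A,\wt C]$ is stable. For $G_f\geqslant0$, the value lies between the value for $G_f=0$ and the cost of the feedback $\Theta$. The latter is $\ip{P_{f,\infty}x_0}{x_0}+\E\ip{(G_f-P_{f,\infty})x(T)}{x(T)}$. Both bounds tend to $\ip{P_{f,\infty}x_0}{x_0}$.
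\end{proof}

Assume (H3). By time invariance, $P_{f,T}(t)=P_{f,-}(t-T)$ for a single function $P_{f,-}$ on $(-\infty,0]$. In the same way we obtain $\cP_-,\cA_-,\cB_-,\cS_-,\cN_-,\cR_-$.

In reversed time, the linearization of \eqref{Pf} at $P_{f,\infty}$ is the Hurwitz operator $\cL_\infty$. The convergence in (H3) is therefore exponential. The difference $\cP_--\cP_\infty$ solves, in reversed time, a linear equation whose operator tends exponentially to $\cL_\infty$ and whose forcing decays exponentially. Hence there is $\delta>0$ such that $|e^{t\cA_\infty}|\leqslant Ke^{-\delta t}$ for $t\geqslant0$ and
\begin{equation}\label{coef}
|M_-(t)-M_\infty|\leqslant Ke^{\delta t},\qquad t\leqslant0,\quad M\in\{\cP,\cA,\cB,\cS,\cN,\cR\}.
\end{equation}
Let $\Phi_-$ be the transition matrix of $\cA_-$. Variation of constants and Gronwall's inequality give, for $s\leqslant t\leqslant0$,
\begin{equation}\label{Phi}
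|\Phi_-(t,s)|\leqslant Ke^{-\delta(t-s)},\qquad|\Phi_-(t,s)-e^{(t-s)\cA_\infty}|\leqslant Ke^{-\delta(t-s)}e^{\delta t}.
\end{equation}

For $u\in L^2(-\infty,0)$, solve \eqref{Y} with these coefficients and $Y(0)=0$. Define the bounded quadratic form and its margin
\[
\cQ_-(u)=\int_{-\infty}^0\ell_-(Y,u)dt,\qquad\lambda_-=\inf_{\|u\|=1}\cQ_-(u).
\]
The form $\cQ_\infty$ describes the beginning of a long game, and $\cQ_-$ describes its end. Consider the two conditions below.

\medskip
\noindent{\bf (C1)}\quad $\cR_\infty>0$, and \eqref{ARE} has a stabilizing solution $\Pi\leqslant0$.

\smallskip
\noindent{\bf (C2)}\quad $\cR_-\gg0$, and \eqref{Sigma} with the coefficients $\cA_-,\dots,\cR_-$ has a bounded solution on $(-\infty,0]$. The transition matrix $\Psi$ of its $\cA^\Sigma$ satisfies $|\Psi(t,s)|\leqslant Ke^{-\kappa(t-s)}$ for $s\leqslant t\leqslant0$ and some $\kappa>0$.

\begin{theorem}\label{th:long}
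Let {\rm(H1), (H3)} hold. Then
\begin{equation}\label{limit}
\lambda_*:=\lim_{T\to\infty}\lambda_T=\min\{\lambda_\infty,\lambda_-\}.
\end{equation}

{\rm(a)} $\lambda_*>0$ if and only if {\rm(C1)} and {\rm(C2)} hold. In this case Problem {\rm(P)} is well posed for all large $T$. Moreover, there are $K,\kappa>0$ such that, for homogeneous data and all large $T$,
\begin{equation}\label{conv}
\|u^*_{l,T}-u^*_{l,\infty}\|_{L^2(0,T)}\leqslant Ke^{-\kappa T}|x_0|,\qquad|V_T(x_0)-V_\infty(x_0)|\leqslant Ke^{-\kappa T}|x_0|^2.
\end{equation}

{\rm(b)} $\lambda_*<0$ if and only if, for some $\varepsilon>0$, {\rm(C1)} or {\rm(C2)} fails with $R_l+\varepsilon I$ in place of $R_l$. In this case $V_T=-\infty$ for all large finite $T$ and all data.
\end{theorem}

\begin{proof}
All constants below are independent of $T$.

{\it Step 1: kernel estimates.} Let $(t_0,t_1)$ be the time interval of one of the forms $\cQ_T,\cQ_\infty,\cQ_-$, and let $\Phi$ be the transition matrix of its $\cA$. Since $Y(s)=\int_s^{t_1}\Phi(t,s)^\top\cS(t)^\top u(t)dt$, Fubini's theorem gives
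\[
\cQ(u)=\int\ip{\cR u}{u}dt+\iint\ip{k(t,s)u(s)}{u(t)}ds\,dt.
\]
Here $k(s,t)=k(t,s)^\top$ and, for $s<t$,
\[
k(t,s)=\cS(t)\Phi(t,s)\Big[\cB(s)+\int_{t_0}^s\Phi(s,\tau)\cN(\tau)\Phi(s,\tau)^\top d\tau\;\cS(s)^\top\Big].
\]
By \eqref{coef} and \eqref{Phi}, all three kernels are bounded by $Ke^{-\delta|t-s|}$. For $s,t\in[0,T]$ we also have
\begin{align}
|k_T(t,s)-k_\infty(t,s)|&\leqslant Ke^{-\delta|t-s|}e^{-\delta(T-\max\{s,t\})},\label{k1}\\
|k_T(t,s)-k_-(t-T,s-T)|&\leqslant Ke^{-\delta|t-s|}e^{-\delta\min\{s,t\}}.\label{k2}
\end{align}
For \eqref{k1}, replace the factors one at a time by their stationary versions; each is evaluated at times at most $\max\{s,t\}$. In \eqref{k2}, the two kernels differ only in the lower limit of the inner integral.

Young's convolution inequality and \eqref{coef} now give
\begin{equation}\label{ends}
\begin{aligned}
|\cQ_T(u)-\cQ_\infty(u)|&\leqslant Ke^{-\delta T/3}\|u\|^2&&\text{if }\operatorname{supp}u\subset[0,2T/3],\\
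|\cQ_T(u)-\cQ_-(u(\cdot+T))|&\leqslant Ke^{-\delta T/3}\|u\|^2&&\text{if }\operatorname{supp}u\subset[T/3,T].
\end{aligned}
\end{equation}

{\it Step 2: proof of \eqref{limit}.} Compactly supported functions are dense in $L^2$ on both half-lines. So \eqref{ends} gives $\limsup\lambda_T\leqslant\min\{\lambda_\infty,\lambda_-\}$.

For the other inequality, let $\vartheta$ equal $0$ on $[0,T/3]$, equal $\pi/2$ on $[2T/3,T]$, and be affine in between. Put $u_1=u\cos\vartheta$ and $u_2=u\sin\vartheta$. Then $\|u_1\|^2+\|u_2\|^2=\|u\|^2$, and
\[
\cQ_T(u)-\cQ_T(u_1)-\cQ_T(u_2)=\iint\big[1-\cos(\vartheta(t)-\vartheta(s))\big]\ip{k_T(t,s)u(s)}{u(t)}ds\,dt.
\]
The bracket is at most $K|t-s|^2/T^2$, so the right side is bounded in absolute value by $KT^{-2}\|u\|^2$. Applying \eqref{ends} to $u_1$ and $u_2$ yields
\[
\lambda_T\geqslant\min\{\lambda_\infty,\lambda_-\}-KT^{-2}-Ke^{-\delta T/3}.
\]

{\it Step 3: $\lambda_->0$ is equivalent to {\rm(C2)}.} Suppose (C2) holds. Let $s=0$ and $s_0\to-\infty$ in \eqref{square}. This gives $\cQ_-(u)=\int_{-\infty}^0|v|^2_{\cR_-}dt$. By \eqref{Yv} and the bound on $\Psi$, we have $\|u\|\leqslant K\|v\|$. So $\lambda_->0$.

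Conversely, let $\lambda_->0$. The proof of Lemma \ref{lem:H}(b), with \eqref{Phi} providing the domination, gives $\cR_-\gg0$. Define $\mathcal V(s,y)$ as in the proof of Theorem \ref{th:fin}, with the integral over $(-\infty,s)$. By \eqref{Phi}, $\|Y\|\leqslant K(|y|+\|u\|)$, so \eqref{lower} holds with $\lambda_-$, uniformly in $s\leqslant0$. The infimum is thus attained at a unique control, which is linear in $y$ and has norm at most $K|y|$. It follows that $\mathcal V(s,y)=\ip{\Sigma(s)y}{y}$ for a bounded symmetric $\Sigma$, and that the optimal trajectory satisfies
\begin{equation}\label{datko}
\int_{-\infty}^s|Y|^2dt\leqslant K|Y(s)|^2.
\end{equation}

For $s_0<s$, minimizing first over the part of $u$ on $(-\infty,s_0)$ gives
\[
\mathcal V(s,y)=\inf_{u\in L^2(s_0,s)}\Big\{\ip{\Sigma(s_0)Y(s_0)}{Y(s_0)}+\int_{s_0}^s\ell_-(Y,u)dt\Big\}.
\]
By \eqref{square}, the solution of \eqref{Sigma} started from $\Sigma(s_0)$ agrees with $\Sigma$ to the right of $s_0$ as long as it exists. Being bounded, it exists up to time $0$. So $\Sigma$ solves \eqref{Sigma} on $(-\infty,0]$.

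Letting $s_0\to-\infty$ in \eqref{square} shows that optimal controls have $v=0$. Hence every solution of $-\dot Y=(\cA^\Sigma)^\top Y$ satisfies \eqref{datko} for all $s\leqslant0$. Put $\omega(s)=\int_{-\infty}^s|Y|^2dt$. Since $\cA^\Sigma$ is bounded, $\omega(s)\geqslant K^{-1}|Y(s)|^2$. By \eqref{datko}, $\omega\leqslant K\dot\omega$. For $s\leqslant t\leqslant0$ we obtain
\[
|Y(s)|^2\leqslant K\omega(s)\leqslant Ke^{-(t-s)/K}\omega(t)\leqslant K^2e^{-(t-s)/K}|Y(t)|^2.
\]
As $Y(s)=\Psi(t,s)^\top Y(t)$, this proves (C2).

By Theorem \ref{th:inf}, $\lambda_\infty>0$ is equivalent to (C1). Replacing $R_l$ by $R_l+\varepsilon I$ adds $\varepsilon$ to every margin. Together with Lemma \ref{lem:H}(a), this proves everything except \eqref{conv}.

{\it Step 4: proof of \eqref{conv}.} Write $u_T=u^*_{l,T}$ and $u_\infty=u^*_{l,\infty}$. For homogeneous data, $\cH_Tu_T=-f_T$, where $f_T(t)=\cS_T(t)\Phi_T(t,0)X_0$. The same holds for $T=\infty$. By \eqref{hom}, we may decrease $\delta$ so that $|u_\infty(t)|\leqslant Ke^{-\delta t}|x_0|$. Then \eqref{coef} and \eqref{Phi} give, on $[0,T]$,
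\[
|f_T-f_\infty|+|(\cR_T-\cR_\infty)u_\infty|\leqslant Ke^{-\delta T}|x_0|.
\]
Since $|t-s|+T-\max\{s,t\}+s\geqslant T$, estimate \eqref{k1} gives, for $t\in[0,T]$,
\[
\int_0^T|k_T-k_\infty|(t,s)\,|u_\infty(s)|ds+\int_T^\infty|k_\infty(t,s)|\,|u_\infty(s)|ds\leqslant K(1+T)e^{-\delta T}|x_0|.
\]
Consequently,
\[
\big\|\cH_T\big(u_T-u_\infty|_{[0,T]}\big)\big\|\leqslant K(1+T)^{3/2}e^{-\delta T}|x_0|.
\]
For large $T$ we have $\|\cH_T^{-1}\|\leqslant2/\lambda_*$. This proves the first estimate with $\kappa=\delta/2$. The second follows from it and from
\[
V_T(x_0)=\ip{\cP_T(0)x_0}{x_0}+\ip{f_T}{u_T}_2,\qquad T\leqslant\infty,
\]
using \eqref{coef} and $|f_T(t)|\leqslant Ke^{-\delta t}|x_0|$.
\end{proof}

\subsection{Sharpness of the Criteria}

In both examples $C=D_f=D_l=0$ and the controls are scalar. Additive noise $\sigma$ may be present, since it does not affect $\cQ$.

\begin{example}\label{ex:hor}
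Let $A,B_f,B_l$ be constant, let $\gamma>0$, and take
\[
J_f=\E\Big[\int_0^Tu_f^2\,dt+x_1(T)^2\Big],\qquad J_l=\E\Big[\int_0^Tu_l^2\,dt-\gamma x_1(T)^2\Big].
\]
Let $a_i(s)$ be the first component of $e^{sA}B_i$, and put $w_i(T)=\int_0^Ta_i(s)^2ds$. For zero data, the follower plays $u_f(t)=-a_f(T-t)x_1(T)$. Hence $(1+w_f(T))x_1(T)=\int_0^Ta_l(T-t)u_l(t)dt$. So $\cH$ is a rank-one perturbation of the identity, with least eigenvalue
\[
\lambda_T=1-\frac{\gamma\,w_l(T)}{(1+w_f(T))^2}.
\]

(a) Let $n=1$, $A=0$, $B_f=B_l=1$ and $\gamma=9/2$. Then $\lambda_T=(T-\frac12)(T-2)/(1+T)^2$. The game is well posed exactly for $T\in(0,\frac12)\cup(2,\infty)$. For $T>2$, the forward equation \eqref{Sigma} is therefore solvable on $[0,T]$. The backward equation \eqref{Pi} is not, by Proposition \ref{prop:Pi}, because $\cH^{[T-1/2]}$ has a kernel.

(b) Let $n=2$, $\gamma=16$ and
\[
A=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix},\qquad B_f=\begin{pmatrix}\sqrt8\\0\end{pmatrix},\qquad B_l=\begin{pmatrix}0\\\sqrt8\end{pmatrix}.
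\]
Assumption (H3) holds with $P_{f,\infty}=0$, since $0\leqslant P_{f,T}(0)\leqslant e^{TA^\top}G_fe^{TA}$. With $\theta=\cos2T-\sin2T$, integration gives $w_f=3-e^{-2T}(2+\theta)$ and $w_l=1-e^{-2T}(2-\theta)$. Thus
\[
(1+w_f)^2\lambda_T=e^{-2T}(16-24\theta)+e^{-4T}(2+\theta)^2,
\]
and $\lambda_*=0$. For every integer $j\geqslant1$, the game has no equilibrium at $T=j\pi$ and is well posed at $T=(j+\frac12)\pi$. So neither conclusion of Theorem \ref{th:long} extends to $\lambda_*=0$.
\end{example}

\begin{example}
The sign condition in Theorem \ref{th:inf} cannot be dropped. Let $T=\infty$, $n=1$, $A=0$, $B_f=B_l=1$, and
\[
J_f=\E\int_0^\infty(x^2+u_f^2)dt,\qquad J_l=\E\int_0^\infty(u_l^2+2\gamma xu_l)dt,\qquad\gamma\in\R.
\]
Then $P_f=1$, $\cP=0$, $\cR=1$, $\cA=-I$, $\cB=(1,0)^\top$, $\cS=(\gamma,1)$ and $\cN=-\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For every $\gamma\neq-2$, the matrix $\Pi=-(2+\gamma)^{-1}\cS^\top\cS$ solves \eqref{ARE}. It is stabilizing, because $\cA^\Pi$ has the double eigenvalue $-1$.

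On the other hand, $Y=(\gamma\varphi,\varphi)$ and $\dot\varphi=\varphi-u$, so
\[
\cQ(u)=\|u\|^2+\gamma\Big(\int_0^\infty e^{-t}u(t)dt\Big)^2.
\]
For $\gamma<-2$ the leader's value is $-\infty$, although \eqref{ARE} has a stabilizing solution.
\end{example}

\section{Applications to pension fund insurance problem}

In Example \ref{ex:pension}, multiply $F$ and both contributions by $e^{-\beta t/2}$, and put $a=\mu-\beta/2$. Up to additive constants in the costs, we obtain Problem (P) with
\[
A=a,\quad C=\overline\sigma,\quad B_f=B_l=D_f=1,\quad D_l=0,\quad Q_i=R_i=G_i=1,\quad S_i=0.
\]
The nonhomogeneous data are $\sigma=0$, $(b,q_i,\rho_i)=-e^{-\beta t/2}(DB,ES,NC_i)$ and $g_i=-e^{-\beta T/2}G$.

Both \eqref{standard} and \eqref{pos} hold, the latter with $\alpha=1$. So for every finite $T$ and all parameter values there is a unique equilibrium. It is given by \eqref{uf} and \eqref{dec}, and the employer's cost is \eqref{value} plus the omitted constant.

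For a perpetual plan, use the identity
\begin{equation}\label{thr}
2x(ax+u_f)+(\overline\sigma x+u_f)^2=(2a-2\overline\sigma-1)x^2+\big((1+\overline\sigma)x+u_f\big)^2.
\end{equation}
It shows that $\Theta_0=-(1+\overline\sigma)$ is stabilizing when
\begin{equation}\label{beta}
\beta>2\mu-2\overline\sigma-1.
\end{equation}
Under \eqref{beta}, Lemma \ref{lem:H3} applies, and $P_f$ is the positive root of
\[
(2a-2\overline\sigma-1)P_f^2+(2a+\overline\sigma^2+1)P_f+1=0.
\]
Put $\nu=(1+P_f)^{-1}$. Then $\Theta=-\nu(1+\overline\sigma)P_f$, $\wt A=a+\Theta$, $\wt C=\overline\sigma+\Theta$, $\cP=-(2\wt A+\wt C^2)^{-1}$, $\cR=1$, and
\[
\cA=\begin{pmatrix}\wt A&0\\-\nu\cP(1+\wt C)&\wt A\end{pmatrix},\quad
\cB=\begin{pmatrix}1\\0\end{pmatrix},\quad
\cS=\begin{pmatrix}\cP&P_f\end{pmatrix},\quad
\cN=\begin{pmatrix}0&-\nu\\-\nu&\nu^2\cP\end{pmatrix}.
\]
By Corollary \ref{cor}(a), equation \eqref{ARE} has a stabilizing solution $\Pi\leqslant0$, and the perpetual game has a unique equilibrium. When $DB$ and the targets vanish, the employer's rescaled contribution and value are
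\[
u_l^*=-(\cP+\Pi_{11})\E x^*-(P_f+\Pi_{12})p,\qquad V_\infty(f_0)=(\cP+\Pi_{11})f_0^2.
\]
Since $\lambda_*\geqslant1$, the finite-horizon contribution and value converge to these exponentially, as in \eqref{conv}.

The threshold \eqref{beta} is sharp. Suppose it fails, and take $DB=0$, $u_l=0$ and $f_0\neq0$. By \eqref{thr}, $\E x(t)^2$ is nondecreasing for every $u_f$. So the investor has no admissible response on $[0,\infty)$.

\section{Conclusion}

When the leader is deterministic, one Lyapunov equation and one integration by parts turn the leader's problem into a backward LQ problem. Under the follower's Riccati assumption (H2), this gives necessary and sufficient conditions for well-posedness, together with the equilibrium and the leader's value. The results cover every finite horizon and, for constant matrices, the infinite horizon. Under (H3), two half-line problems decide all large horizons unless the limiting margin is zero, in which case existence can alternate indefinitely.

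The reduction uses deterministic coefficient matrices, so that only the mean of the state enters \eqref{quad}. We have not treated random coefficient matrices.

\end{document}
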